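# Separating Geometry from Density: The Critical Noise Level for Geometric-Prior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric-prior exploration uses a diffusion model to sample relative to the volume of the data manifold, so that training frequencies no longer matter. Existing guarantees hold the manifold fixed. We determine how small the model's lowest noise level must be when the intrinsic dimension $r$ is large. We consider manifolds whose charts have $k\ge2$ derivatives bounded independently of $r$, with polynomial ambient dimension and diameter and metric entropy $O(r\log r)$. The training density must cover the manifold and satisfy a Fisher-information bound. For this class the critical noise level is $r^{-k/(2k-2)}$, up to subpolynomial factors.

Below this level, a signed combination of denoising losses recovers the training log-density with respect to manifold volume. This gives a polynomial-time sampler for bounded Lipschitz task potentials. It needs only inverse-polynomial score-matching loss, and uses no Jacobians, curvature estimates or mixing assumptions. Above this level, the task is impossible once the ambient dimension is at least $2r$. A single model can be superpolynomially accurate for manifolds that are $o(1)$-close in $C^k$ and whose volume measures differ by any prescribed bounded smooth tilt.

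## 1 Introduction

In an underdetermined inverse problem, a prior decides which of the many solutions compatible with the observations are produced. Suppose the data law is $\nu=f\,\mathrm{vol}_{\mathcal M}$ on an $r$-dimensional manifold $\mathcal M\subset\mathbb R^d$. Posterior sampling with the prior $\nu$ favors solutions that were frequent in training. To remove this preference, Li et al. (2026) and Anonymous (2027) target

$$\mu(dx)\propto e^{-\beta U(x)}\,\mathrm{vol}_{\mathcal M}(dx),\tag{1}$$

where $U$ is a task potential, $\beta$ is an inverse temperature, and $\mathcal M$ is accessed through a diffusion model of $\nu$.

This approach presumes that the model can tell the factor $f$ from the factor $\mathrm{vol}_{\mathcal M}$. For a fixed manifold, and under suitable accuracy conditions, it can do so as the noise level tends to zero. A trained model, however, is accurate only down to some noise level $\sigma>0$, and the intended applications have large $r$. We ask for which pairs $(\sigma,r)$ the model determines the target (1), and when the target can be sampled efficiently.

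**Why dimension matters.** Stretching every tangent direction by $1+1/r$ changes volume by a constant factor. A model can therefore locate the manifold, its tangent spaces and its curvature accurately, and still misjudge the relative volumes of two regions. Some of this error comes from smooth curvature, which can be corrected. The rest comes from fine corrugations, which the noise erases.

**Extrapolating the denoising loss.** The integral of the denoising loss at a point $x$ over all available noise levels is a standard estimate of its negative log-likelihood. We insert a signed weight $\omega$:

$$\widehat\Theta(x)=\frac12\int\omega(\gamma)\,\mathbb E\big|x-\widehat m_\gamma(x+\gamma^{-1/2}Z)\big|^2\,d\gamma-\text{const}.\tag{2}$$

Here $\widehat m_\gamma$ is the learned denoiser at signal-to-noise ratio $\gamma$. The step function $\omega$ performs Richardson extrapolation and does not depend on the manifold. It cancels the effect of smooth curvature to any fixed order, without estimating curvature.

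**Contributions.** Put $\alpha=k/(2k-2)$ and fix a small $\eta>0$. For the class of manifolds and densities in Assumption 1, we prove the following.

- **Recovery of the training density.** If $\sigma\le r^{-\alpha-\eta}$ and the score-matching loss is $o(1/(r\log r))$, then $\widehat\Theta+\log f\to0$ in $L^1(\nu)$ (Theorem 2).
- **A polynomial-time sampler.** At the same noise level, inverse-polynomial loss suffices to sample (1) to any fixed accuracy when $\beta U$ is bounded and Lipschitz. The sampler evaluates only the model and $U$ (Theorem 3).
- **A matching impossibility theorem.** If $\sigma\ge r^{-\alpha+\eta}$, no algorithm can sample manifold volume throughout the class. This holds even with loss $\exp(-cr^\eta)$, with $\exp(cr^\eta)$ clean samples, and with unlimited computation (Theorem 4 and Corollary 5).

The critical level is $r^{-1}$ for $k=2$ and $r^{-3/4}$ for $k=3$. The exponent $\alpha$ decreases to $1/2$ as the smoothness grows.

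### 1.1 Related Work

**Geometric priors.** Li et al. (2026) show that, as $\sigma\to0$ on a fixed manifold, uniform sampling tolerates much larger score errors than recovery of $\nu$. Shen et al. (2026) develop a related statistical theory. Anonymous (2027) builds on the score-derived projections of Kharitenko et al. (2025) and bounds the stationary bias of a Langevin scheme. That bound assumes uniformly accurate projection, tangent and curvature operators, and its constants depend on the manifold and the dimension. De Santi et al. (2025) pursue uniform exploration by fine-tuning. Our lower bound is consistent with these results. It shows that the ordering of Li et al. can reverse in high dimension: a model may generate the noised training law almost perfectly and yet fail to determine the volume measure.

**Density and volume estimation.** Removing the sampling density by reweighting goes back at least to Coifman & Lafon (2006). Divol (2022) estimates volume measures from clean samples, and Banerjee & Bhattacharyya (2026) sample on reconstructed manifolds. Chen et al. (2026) and Glaszner et al. (2026) obtain geometry or on-manifold energies from small-noise expansions. These analyses also fix the intrinsic dimension. Abbott & Machta (2023) observed that Jeffreys' prior, which is a Riemannian volume, can be dominated by unresolved directions in high-dimensional models. We know of no earlier determination of the critical noise level as a function of $r$.

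**Tools.** The link between denoising error and likelihood is the mismatched-estimation identity of Verdú (2010); see Kong et al. (2023) for its use in diffusion models. Our Laplace expansion follows the iterated Gaussianization idea of Katsevich & Katsevich (2026), and we prove the parameter-dependent version that we need. We control ambient noise by Gaussian maxima over the manifold, as in Azangulov et al. (2024). The sampler uses the independent-target identity of Lehtinen et al. (2018) and the usual Girsanov discretization argument (Chen et al., 2023; Montanari, 2023). The idea of changing a metric by small corrugations is due to Nash (1954).

## 2 Preliminaries and Notation

Fix an integer $k\ge2$ and $A\ge1$, and put $\alpha=k/(2k-2)$. The symbol $\|\cdot\|$ denotes the operator norm of a linear or multilinear map, and $Z,Z'$ are standard Gaussian vectors in $\mathbb R^d$. Let $\mu_0$ be normalized volume on $\mathcal M$, and let $\bar f=d\nu/d\mu_0$. Constants may depend on $k,A,\eta$ and, where it appears, $\delta$. They never depend on $r$ or $d$. Limits are taken as $r\to\infty$, uniformly over the following class.

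**Assumption 1 (The class $\mathcal C_k(A)$).** The manifold $\mathcal M$ is smooth, compact and without boundary, and $f$ is smooth and positive. In addition:

1. *Size.* We have $d\le r^A$ and $\mathcal M\subset B(0,r^A)$. At most $r^{Ar}$ balls of radius $1/(8A)$ centered on $\mathcal M$ cover it.
2. *Smoothness.* Each $p\in\mathcal M$ has a smooth chart $\Psi^0_p:B(0,1/(4A))\subset\mathbb R^r\to\mathcal M$ whose image contains $\mathcal M\cap B(p,1/(8A))$. It satisfies $\Psi_p^0(0)=p$, its derivative at $0$ is an isometry, and $\|D^j\Psi_p^0\|\le A$ for $2\le j\le k$.
3. *Density.* We have $|\log f|\le r^A$ and $\mathbb E_\nu|\nabla\log f|^2\le Ar^{2\alpha}$.
4. *Coverage.* We have $\int(\bar f^{\,2}+\bar f^{-1})\,d\mu_0\le A$.

Condition 2 is a dimension-free version of the model of Aamari & Levrard (2019). It fixes the unit of length at the scale of the reach. Since $2\alpha>1$, condition 3 allows Fisher information proportional to $r$. The manifold need not be connected.

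### 2.1 Denoising loss and likelihood

Write $\mathsf N_\gamma=\mathcal N(0,\gamma^{-1}I_d)$. For $X\sim\nu$ and $Y_\gamma=X+\gamma^{-1/2}Z$, the ideal denoiser is $m^\nu_\gamma(y)=\mathbb E[X\mid Y_\gamma=y]$. A *model* is any measurable family of maps $\widehat m_\gamma:\mathbb R^d\to\mathbb R^d$. Its loss down to noise level $\sigma$ is

$$\mathcal E_\sigma(\widehat m;\nu)=\frac12\int_0^{\sigma^{-2}}\mathbb E\big|\widehat m_\gamma(Y_\gamma)-m^\nu_\gamma(Y_\gamma)\big|^2d\gamma .$$

By Tweedie's formula, this is the likelihood-weighted score-matching loss. For laws $\nu,\nu'$ with finite second moments, Verdú's identity states that

$$\mathcal E_\sigma(m^{\nu'};\nu)=\mathrm{KL}\big(\nu*\mathsf N_{\sigma^{-2}}\,\|\,\nu'*\mathsf N_{\sigma^{-2}}\big).\tag{3}$$

Applied to a point mass, it gives

$$\Lambda^\nu_\gamma(x):=\mathrm{KL}(\delta_x*\mathsf N_\gamma\,\|\,\nu*\mathsf N_\gamma)=\frac12\int_0^\gamma\mathbb E\big|x-m_b^\nu(x+b^{-1/2}Z)\big|^2db.\tag{4}$$

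### 2.2 Volume hidden below the noise level

The following heuristic explains the exponent. A corrugation of amplitude $a$ and length scale $\lambda$ multiplies volume by about $\exp(ra^2/2\lambda^2)$. A constant change therefore needs $a\approx\lambda/\sqrt r$. Bounded $k$-th derivatives require $a\lesssim\lambda^k$, and so $\lambda\gtrsim r^{-1/(2k-2)}$.

Noise of level $\sigma$ leaves a positional uncertainty of about $\sigma\sqrt r$ along the manifold. A random corrugation should be averaged out when $\lambda\ll\sigma\sqrt r$. The two requirements on $\lambda$ are compatible when $\sigma\gg r^{-\alpha}$. We now prove that this calculation gives the right answer in both directions.

## 3 The Extrapolated Denoising Loss and Its Optimality

### 3.1 Recovering the training density

Fix $\eta\in(0,1]$ and set

$$\Gamma=r^{2\alpha+2\eta},\qquad \gamma_0=r^{2\alpha+\eta},\qquad q=\lceil16/\eta\rceil .$$

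For $1\le j\le q$, define

$$\theta_j=jr^{-\eta/4},\qquad\gamma_j=\gamma_0/\theta_j^2,\qquad c_j=(-1)^{j-1}\binom qj .$$

Then $\sum_jc_j=1$ and $\sum_jc_j\theta_j^{\,i}=0$ for $1\le i<q$. In (2) we take

$$\omega(\gamma)=\sum_{j=1}^qc_j\mathbf 1\{0<\gamma\le\gamma_0+\gamma_j\},\qquad \text{const}=\frac r2\sum_{j=1}^qc_j\log\frac{\gamma_j}{2\pi e}.$$

For large $r$, the weight $\omega$ vanishes above $\bar\gamma:=\Gamma/3$.

**Theorem 2 (Density with respect to manifold volume).** *Assume conditions 1–3 of Assumption 1 and $\sigma\le r^{-\alpha-\eta}$. For all large $r$, every model with loss $\mathcal E=\mathcal E_\sigma(\widehat m;\nu)$ satisfies*

$$\mathbb E_{X\sim\nu}\big|\widehat\Theta(X)+\log f(X)\big|\le C\Big(r^{-\eta/5}+\mathcal E+\sqrt{\mathcal E\,r\log r}\Big).$$

The proof, in Appendices A–C, first conditions on an observation at level $\gamma_0$. This confines $X$ to a patch of radius $\ell\approx\sqrt{r\log r/\gamma_0}$, which we replace by its Taylor polynomial of degree $k-1$. The replacement can change log-volume by $r\ell^k$, which is far too large when $k>2$. However, the extrapolated loss at the displaced point changes by the same mean-curvature term. After this cancellation the error is governed by $r\ell^{2k-2}$, which produces the optimal exponent.

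### 3.2 Sampling from the model alone

The sampler has no clean points at which to evaluate (2). It uses the observation process $\xi_b=bX+\mathsf W_b$, where $\mathsf W$ is a Brownian motion. This process is Markov with drift $m_b^\nu(\xi_b/b)$. Its increments over disjoint intervals are conditionally independent noisy observations of $X$.

Project the values of $\widehat m$ onto the closed ball of radius $r^A$, which does not increase the loss. Simulate $\xi$ by Euler steps with $\widehat m$, on a uniformly shifted grid of mesh $h$, with zero drift before the first grid point. One *candidate* is produced as follows.

1. Simulate up to time $\gamma_0$ and put $Y=\xi_{\gamma_0}/\gamma_0$. With $b$ uniform on $[\gamma_0/2,\gamma_0]$, put $\widehat X=\widehat m_b\big(Y+(b^{-1}-\gamma_0^{-1})^{1/2}Z'\big)$.
2. Run $N$ independent continuations up to time $\gamma_0+2\bar\gamma$. In each, let $Y',Y''$ be the two successive increments over time $\bar\gamma$, divided by $\bar\gamma$.
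3. For each continuation, draw a fresh $Z'$ and a uniform $b\in(0,\bar\gamma)$, and compute
$$\tfrac12\bar\gamma\,\omega(b)\,\big|Y''-\widehat m_b\big(Y'+(b^{-1}-\bar\gamma^{-1})^{1/2}Z'\big)\big|^2 .$$
Let $T$ be the average of these $N$ numbers.

The sampler produces $n$ independent candidates. It returns one pair $(\widehat X,Y)$, chosen with probability proportional to $\exp(T-\beta U(\widehat X))$.

**Theorem 3 (Polynomial-time geometric-prior sampling).** *For fixed $k,A,\eta$ and $\delta>0$, there are a constant $C$ and choices of $h,N,n$ with the following property for all large $r$. Suppose that*

$$(\mathcal M,\nu)\in\mathcal C_k(A),\qquad\sigma\le r^{-\alpha-\eta},\qquad\mathcal E_\sigma(\widehat m;\nu)\le r^{-C},$$

*and that $\beta U:\mathbb R^d\to[-A,A]$ is $A$-Lipschitz. The sampler uses at most $r^C$ evaluations and arithmetic operations. Its output can be coupled with independent $X\sim\mu$ and $Z$ so that, with probability at least $1-\delta$,*

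$$Y=X+r^{-\alpha-\eta/2}Z\qquad\text{and}\qquad|\widehat X-X|\le\delta .$$

In particular, $Y$ is within total variation $\delta$ of the slightly noised target. The proof is in Appendix D.

### 3.3 Impossibility above the critical level

**Theorem 4 (One model, arbitrary volume measures).** *Fix $k,A$ and $0<\eta<1/(2k-2)$, and put $c=1/600$. There is a constant $A'$ with the following property. Let $(\mathcal M,\nu)\in\mathcal C_k(A)$ satisfy $d\ge2r$ and $|\log\bar f|\le A$. There is $v>0$ such that the law $\bar\nu=\nu*\mathcal N(0,vI_d)$ and its exact denoiser $\widehat m=m^{\bar\nu}$ satisfy the following.*

*For every smooth $W:\mathbb R^d\to\mathbb R$ with $\|D^jW\|\le A$ for $0\le j\le k$, there is a random smooth map $\Phi:\mathbb R^d\to\mathbb R^d$ such that, with probability $1-o(1)$:*

- *(a) $\|D^j(\Phi-\mathrm{id})\|=o(1)$ on $B(0,r^A)$ for $0\le j\le k$, and $(\Phi(\mathcal M),\Phi_\#\nu)\in\mathcal C_k(A')$;*
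- *(b) $\mathcal E_\sigma(\widehat m;\Phi_\#\nu)\le\exp(-cr^\eta)$ for every $\sigma\ge r^{-\alpha+\eta}$;*
- *(c) normalized volume on $\Phi(\mathcal M)$ is within $o(1)$ in total variation of $\Phi_\#\mu_W$, where $\mu_W\propto e^W\mu_0$.*

*Moreover, for $n\le\exp(cr^\eta)$, the law of $n$ independent samples from $\Phi_\#\nu$, averaged over $\Phi$, is within $o(1)$ in total variation of $\bar\nu^{\otimes n}$.*

The model does not depend on $W$. By (a), all these manifolds have nearly the same positions, tangent projectors and second fundamental forms in operator norm. If $\log\bar f$ extends to an admissible $W$, that choice makes the training law asymptotically *uniform* on $\Phi(\mathcal M)$. The choice $W=0$ asymptotically preserves the original density. The same model is accurate for both.

**Corollary 5 (Optimality of the exponent).** *Fix $k\ge2$ and $0<\eta<1/(2k-2)$, and let $\psi(x)=\max(-1,\min(1,x_1))$. There is $A'$ such that the following holds for all large $r$ and all $\sigma\ge r^{-\alpha+\eta}$. Consider any randomized algorithm with full access to a model and to $\exp(cr^\eta)$ clean samples. There are a pair in $\mathcal C_k(A')$ with $d=2r$ and a model with $\mathcal E_\sigma\le\exp(-cr^\eta)$ on which its output satisfies*

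$$|\mathbb E\psi(\widehat X)-\mu_0(\psi)|\ge1/2 .$$

Below the critical level, Theorem 3 with $U=0$ makes this same error at most $3\delta$ on the same class. Theorem 4 and Corollary 5 are proved in Appendix E.

## 4 Conclusion

On the class $\mathcal C_k(A)$, with $A$ a sufficiently large constant, the noise level $r^{-k/(2k-2)}$ separates polynomial-time geometric-prior sampling from impossibility. The sampler that attains this exponent uses only denoising errors.

The results are asymptotic. Extrapolation constants grow exponentially in $1/\eta$, we have not optimized the polynomial cost, and we report no experiments. We do not resolve subpolynomial factors at the threshold, the case $d<2r$ of the lower bound, or potentials whose oscillation grows with $r$.

## A A Dimension-Free Laplace Expansion

Call a map on a ball of constant radius *tame* if its derivative of each order $j\ge0$ has operator norm at most a constant depending on $j$. Matrices carry the operator norm.

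Tameness is preserved by products and composition. It is preserved by the inverse and implicit function theorems when the relevant derivative is uniformly invertible, after shrinking the ball by a constant factor. By Cauchy's integral formula, it is preserved by square roots of uniformly positive definite matrices. For uniformly invertible $r\times r$ matrices it is preserved by $r^{-1}\log|\det|$, because $|\operatorname{tr}E|\le r\|E\|$.

**Lemma 6.** *Let $B\subset\mathbb R^r$ be a ball of constant radius, let $u_0\in B$ lie at least a constant distance from its boundary, and let $\gamma_0\ge r$. Suppose $F(u,\theta)$ is tame for $u\in B$ and $|\theta|$ below a constant, with $\nabla_u^2F\succeq I/2$ and $\nabla_uF(u_0,0)=0$. Put $\mathsf H=\nabla_u^2F(u_0,0)$. For each fixed $q\ge1$ there are coefficients $a_i=O(1)$ such that, for $\theta>0$ below a constant,*

$$-\log\int_Be^{-\gamma_0F(u,\theta)/\theta^2}du=\frac r2\log\frac{\gamma_0}{2\pi\theta^2}+\frac12\log\det\mathsf H+\gamma_0\sum_{i=0}^{q+1}a_i\theta^{i-2}+O(\gamma_0\theta^q+\theta^2).$$

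*Here $a_0+a_1\theta+a_2\theta^2$ is the quadratic Taylor polynomial of $\min_uF(u,\theta)$.*

*Proof.* The minimizer $u_\theta$ and the minimum value are tame in $\theta$. Under the density proportional to $e^{-\gamma_0F/\theta^2}$, integration by parts on $B$ gives
$$\mathbb E|u-u_\theta|^2\le2r\theta^2/\gamma_0\le2\theta^2.$$
Restricting the integral to any subset that contains a ball of constant radius about $u_\theta$ thus changes its logarithm by $O(\theta^2)$.

Write
$$F(u_\theta+z,\theta)=\min F+\tfrac12z^\top\mathsf B(z,\theta)z,\qquad \mathsf B=2\int_0^1(1-t)\nabla_u^2F(u_\theta+tz,\theta)\,dt .$$
The map $u_\theta+z\mapsto w=\mathsf B^{1/2}z$ has a tame inverse $\chi(w,\theta)$ on a smaller ball. Changing variables extracts the factor $e^{-\gamma_0\min F/\theta^2}$ and replaces $F$ by
$$F_1=\tfrac12|w|^2+\theta^2E_1(w,\theta),\qquad E_1=-\gamma_0^{-1}\log\det D_w\chi .$$
The function $E_1$ is tame because $\gamma_0\ge r$, and $E_1(0,0)=(2\gamma_0)^{-1}\log\det\mathsf H$.

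Suppose we have reached $F_j=\frac12|w|^2+\theta^{2j}E_j$ with $E_j$ tame. Apply the same construction to $\frac12|w|^2+\vartheta E_j(w,\theta)$, treating $\vartheta$ as an independent parameter. The change of variables is jointly tame and equals the identity at $\vartheta=0$. Its log-determinant divided by $\gamma_0$ is therefore $\vartheta$ times a tame function. Setting $\vartheta=\theta^{2j}$ gives $F_{j+1}=\frac12|w|^2+\theta^{2j+2}E_{j+1}$.

Stop when $2j\ge q+2$. Dropping the last perturbation costs $O(\gamma_0\theta^q)$ and leaves a Gaussian integral. The sum of the extracted minima is tame in $\theta$ and equals $\min F+\theta^2E_1(0,0)+O(\theta^3)$. Expanding this sum to degree $q+1$ proves the claim. ∎

## B Local Polynomial Surrogates

Appendices B and C use only conditions 1–3. Set
$$s=\gamma_0^{-1/2},\qquad L=C_0\sqrt{r\log r},\qquad\ell=sL,\qquad\Delta=r^{-\eta}\log^kr,$$
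where $C_0$ is a large constant. Since $2\alpha(k-1)=k$, we have $\ell\to0$ and
$$r\ell^{2k-2}\le\gamma_0\ell^{2k}\le C\Delta .\tag{5}$$
A quantity is *negligible* if it is at most $r^{O(1)}e^{-r/2}$.

### B.1 Normal coordinates over a Taylor polynomial

**Lemma 7.** *For a sufficiently small constant $R$, put $B=B(0,R)\subset\mathbb R^r$. Each $p\in\mathcal M$ has a chart $\Psi=Q+g$ on $B$ whose image $\Omega$ contains $\mathcal M\cap B(p,R/2)$. Here $Q$ is the Taylor polynomial of $\Psi_p^0$ of degree $k-1$, and*
$$DQ^\top g=0,\qquad\|D^jg(u)\|\le C|u|^{k-j}\quad(j=0,1,2).$$
*The matrices $G=D\Psi^\top D\Psi$, $\widetilde G=DQ^\top DQ$ and $\mathsf S=\langle g,D^2Q\rangle$ satisfy*
$$G=\widetilde G-2\mathsf S+Dg^\top Dg.\tag{6}$$

*Proof.* Take $p$ as the origin, so that $Q$ is tame. The equation $DQ(u)^\top(x-Q(u))=0$ defines a tame map $u=\Pi(x)$ near $p$, with $\Pi\circ Q=\mathrm{id}$. The map $\Pi\circ\Psi_p^0$ has bounded derivatives through order $k$ and agrees with the identity through order $k-1$ at zero. Its local inverse has the same two properties.

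Put $\Psi=\Psi_p^0\circ(\Pi\circ\Psi_p^0)^{-1}$. Then $\Pi\circ\Psi=\mathrm{id}$, which is the orthogonality relation, and Taylor's theorem gives the bounds on $g$. A point of $\mathcal M\cap B(p,R/2)$ has $\Psi^0_p$-coordinate of norm at most $2R/3$, so it lies in $\Omega$ for small $R$. Differentiating $DQ^\top g=0$ gives $DQ^\top Dg=-\mathsf S$, and (6) follows. ∎

### B.2 Localization

Conditions 1 and 2 give $\varepsilon$-nets of $\mathcal M$ of size at most $r^{Ar}(C/\varepsilon)^r$ for $\varepsilon\le1$. Fix an $s$-net $\mathcal P\subset\mathcal M$, so that $\log|\mathcal P|=O(r\log r)$.

Call $z\in\mathbb R^d$ *regular at* $x\in\mathcal M$ if the following hold for every $p\in\mathcal P$ and its chart:

- $|\langle z,x-p\rangle|\le L|x-p|$;
- $\|\langle z,D^jQ(0)\rangle\|\le L$ for $1\le j<k$;
- $|Dg(u)^\top z|\le L\|Dg(u)\|$ whenever $x=\Psi(u)$.

Each norm is at most twice a maximum over a product of nets of the unit sphere in $\mathbb R^r$. Thus only $\exp(O(r\log r))$ linear functionals of $z$ are involved. For large $C_0$, a union bound shows that a standard Gaussian vector is regular at any given $x$ with probability at least $1-e^{-r}$.

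Let $X\sim\nu$ and $Y=X+sZ$, and let $\mathcal G$ be the event that $Z$ is regular at $X$. From now on, $Q,g,\Psi,\Omega$ refer to the point $p(Y)\in\mathcal P$ nearest to $Y$, with a fixed rule for ties. On $\mathcal G$, comparison with a net point within distance $s$ of $X$ gives
$$|X-p(Y)|^2-2\ell|X-p(Y)|\le s^2+2\ell s\le3\ell^2 .$$
Hence $|X-p(Y)|\le3\ell$, and $X=\Psi(u_0)$ with $|u_0|\le C\ell$.

### B.3 Comparison of posteriors

Let $\nu_y$ be the law of $X$ given $Y=y$. Let $\rho_y$ be the density of $u_0=\Psi^{-1}(X)$ given $Y=y$ and $X\in\Omega$. Thus
$$\rho_y\propto f(\Psi)\sqrt{\det G}\;e^{-\gamma_0|\Psi-y|^2/2}.$$
Define the surrogate posterior on $B$ by
$$\widetilde\rho_y\propto e^{-\gamma_0V},\qquad V=\tfrac12|Q-y|^2-\tfrac1{2\gamma_0}\log\det\widetilde G,\qquad\widetilde\nu_y=Q_\#\widetilde\rho_y .$$
It does not depend on $f$.

Up to a constant, $\frac12|Q-Y|^2$ equals $\frac12|Q-X|^2-s\langle Z,Q-X\rangle$. On $\mathcal G$, it follows that $V-V(u_0)$ is tame and $\nabla^2V=I+O(R+\ell)$. Fix $R$ small, and let $\mathcal Y$ be the set of $y$ for which $\nabla^2V\succeq I/2$ on $B$. Then $\mathcal G\subset\{Y\in\mathcal Y,\ X\in\Omega\}$.

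**Lemma 8.** *We have*
$$\mathbb E\big[\mathbf 1_{\mathcal Y}(Y)\,\nu_Y(\Omega)\,\mathrm{KL}(\rho_Y\|\widetilde\rho_Y)\big]\le C\Delta,\tag{7}$$
*and, for $1\le j\le q$,*
$$\mathbb E\,\mathrm{KL}(\nu_Y*\mathsf N_{\gamma_j}\,\|\,\widetilde\nu_Y*\mathsf N_{\gamma_j})\le C\Delta r^{\eta/2}.\tag{8}$$

*Proof.* A $\kappa$-strongly log-concave density $\widetilde\rho$ on a convex set satisfies
$$\mathrm{KL}(\rho\|\widetilde\rho)\le(2\kappa)^{-1}\mathbb E_\rho|\nabla\log(\rho/\widetilde\rho)|^2$$
by the Bakry–Émery criterion (Bakry et al., 2014). For $y\in\mathcal Y$ we may take $\kappa=\gamma_0/2$.

By (6), both $G-\widetilde G$ and its derivative are $O(|u|^{k-1})$. Using $DQ^\top g=0$, we obtain
$$\big|\nabla\log(\rho_y/\widetilde\rho_y)\big|\le C|\nabla\log f|(\Psi)+Cr|u|^{k-1}+\gamma_0\big|Dg^\top(\Psi-y)\big| .$$
At $u=u_0$ and $y=Y$ we have $\Psi-y=-sZ$. On $\mathcal G$, the last two terms are therefore $O(\gamma_0\ell^k)$. Off $\mathcal G$ they are at most $r^{O(1)}(1+|Z|)$, and their squares contribute negligibly. The left side of (7) is thus at most $C(r^{2\alpha}/\gamma_0+\gamma_0\ell^{2k})\le C\Delta$.

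For (8), the chain rule and data processing give
$$\mathrm{KL}\big((\Psi_\#\rho_y)*\mathsf N_\gamma\,\|\,\widetilde\nu_y*\mathsf N_\gamma\big)\le\mathrm{KL}(\rho_y\|\widetilde\rho_y)+\tfrac\gamma2\mathbb E_{\rho_y}|g|^2 .$$
Split $\nu_y$ over $\Omega$ and its complement, and use convexity of KL. Any two laws supported in $B(0,r^A+C)$ have divergence $r^{O(1)}$ after convolution with $\mathsf N_{\gamma_j}$. Hence the complement of $\Omega$ and the event $Y\notin\mathcal Y$ contribute negligibly. Finally, $\gamma_j\ell^{2k}\le C\Delta r^{\eta/2}$ by (5). ∎

## C Proof of the Density Theorem

### C.1 Cancellation of the mean-curvature term

The next lemma evaluates the extrapolated loss of the surrogate at the true point $X$, which need not lie on the surrogate. Its conclusion involves the true volume element $\sqrt{\det G}$.

**Lemma 9.** *On $\mathcal G$,*
$$\sum_jc_j\Big[\Lambda_{\gamma_j}^{\widetilde\nu_Y}(X)-\frac r2\log\frac{\gamma_j}{2\pi e}\Big]=-\log\widetilde\rho_Y(u_0)+\frac12\log\det G(u_0)+O(\Delta r^{\eta/2}).$$

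*Proof.* For $\gamma=\gamma_0/\theta^2$, the definition of $\Lambda$ gives
$$\Lambda_\gamma^{\widetilde\nu_Y}(X)=-\log\widetilde\rho_Y(u_0)-\mathbb E_{Z'}\log\int_Be^{-\gamma_0F(u,\theta)/\theta^2}du,$$
where
$$F=\tfrac12|Q-X|^2-\theta s\langle Z',Q-X\rangle+\theta^2\big(V-V(u_0)\big).$$

Vectors $Z'$ that are not regular at $X$ contribute negligibly. For regular $Z'$, the function $F$ is tame and $\nabla_u^2F=I+O(R+\ell+|\theta|)$. Since $X-Q(u_0)=g(u_0)$ and $DQ^\top g=0$, we also have $\nabla_uF(u_0,0)=0$. Lemma 6 therefore applies. With all geometric quantities evaluated at $u_0$,
$$\mathsf H=\widetilde G-\mathsf S,\quad a_0=\tfrac12|g|^2,\quad a_1=s\langle Z',g\rangle,\quad a_2=-\tfrac{s^2}2Z'^\top DQ\,\mathsf H^{-1}DQ^\top Z' .$$

Take $\theta=\theta_j$, multiply by $c_j$, and sum. The terms with $3\le i\le q+1$ cancel for each regular $Z'$. The remainder in Lemma 6 is $O(r^{-1}+r^{-\eta/2})$, since $\gamma_0\le r^3$ and $q\eta/4\ge4$. The $a_0$ term is $O(\Delta r^{\eta/2})$ by (5). Up to negligible errors, averaging over $Z'$ removes $a_1$ and turns $\gamma_0a_2$ into $-\frac12\operatorname{tr}(\mathsf H^{-1}\widetilde G)$.

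Since $\|\mathsf S\|=O(\ell^k)$, the remaining terms satisfy
$$\tfrac12\log\det\mathsf H-\tfrac12\operatorname{tr}(\mathsf H^{-1}\widetilde G)+\tfrac r2=\tfrac12\log\det\widetilde G-\operatorname{tr}(\widetilde G^{-1}\mathsf S)+O(r\ell^{2k}).$$
On the other hand, (6) gives
$$\tfrac12\log\det G=\tfrac12\log\det\widetilde G-\operatorname{tr}(\widetilde G^{-1}\mathsf S)+O(r\ell^{2k-2}).$$
The two mean-curvature terms agree, and (5) bounds the errors. ∎

### C.2 Proof of Theorem 2

Let $\Theta$ be (2) with the ideal denoiser. By (4),
$$\Theta(x)=\sum_jc_j\Big[\Lambda^\nu_{\gamma_0+\gamma_j}(x)-\frac r2\log\frac{\gamma_j}{2\pi e}\Big].$$
For independent observations at levels $\gamma_0$ and $\gamma$, the precision-weighted mean is a sufficient statistic at level $\gamma_0+\gamma$. The chain rule for KL therefore gives
$$\Lambda^\nu_{\gamma_0+\gamma}(X)=\mathbb E\Big[\log\frac{d\nu_Y}{d\nu}(X)+\Lambda^{\nu_Y}_\gamma(X)\ \Big|\ X\Big].$$
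As $\sum_jc_j=1$, we have $\Theta(X)+\log f(X)=\mathbb E[\mathcal R\mid X]$, where
$$\mathcal R=\log\frac{d\nu_Y}{d\mathrm{vol}_{\mathcal M}}(X)+\sum_jc_j\Big[\Lambda_{\gamma_j}^{\nu_Y}(X)-\frac r2\log\frac{\gamma_j}{2\pi e}\Big].$$

Since $|\mathcal R|\le r^{O(1)}(1+|Z|)$, the complement of $\mathcal G$ contributes negligibly. On $\mathcal G$, the density in the first term equals $\nu_Y(\Omega)\rho_Y(u_0)/\sqrt{\det G(u_0)}$. Lemma 9 yields
$$\mathcal R=\log\nu_Y(\Omega)+\log\frac{\rho_Y}{\widetilde\rho_Y}(u_0)+\sum_jc_j\big(\Lambda^{\nu_Y}_{\gamma_j}-\Lambda^{\widetilde\nu_Y}_{\gamma_j}\big)(X)+O(\Delta r^{\eta/2}).$$

We bound the three terms in $L^1$ on $\mathcal G$. The first is negligible, because
$$\mathbb E\big[\nu_Y(\Omega)\,|\log\nu_Y(\Omega)|\big]\le\mathbb P(X\notin\Omega).$$
For the other two, use the general inequality
$$\mathbb E_P\big|\log(dP/dP')\big|\le\mathrm{KL}(P\|P')+\sqrt{2\,\mathrm{KL}(P\|P')}.$$
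By (7), the second term is $O(\sqrt\Delta)$. For the third,
$$\big(\Lambda_\gamma^{\widetilde\nu_Y}-\Lambda_\gamma^{\nu_Y}\big)(X)=\mathbb E_{Z'}\log\frac{d(\nu_Y*\mathsf N_\gamma)}{d(\widetilde\nu_Y*\mathsf N_\gamma)}\big(X+\gamma^{-1/2}Z'\big).$$
Given $Y$, the argument has law $\nu_Y*\mathsf N_\gamma$. By (8), this term is $O(\Delta^{1/2}r^{\eta/4})$. Altogether,
$$\mathbb E|\Theta(X)+\log f(X)|\le Cr^{-\eta/5}.$$

It remains to insert the learned model. Conditioning on the point nearest to $X$ in a $\Gamma^{-1/2}$-net bounds the mutual information:
$$\mathcal I:=I(X;Y_\Gamma)=\frac12\int_0^\Gamma\mathbb E|X-m^\nu_b(Y_b)|^2db\le Cr\log r.\tag{9}$$
We have $\Gamma\le\sigma^{-2}$ and $|\omega|\le2^q$. Expanding the square and applying Cauchy–Schwarz gives
$$\mathbb E|\widehat\Theta(X)-\Theta(X)|\le2^q\big(\mathcal E+2\sqrt{\mathcal E\mathcal I}\big).\qquad∎$$

## D Proof of the Sampling Theorem

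First run the sampler with the exact process $\xi$, keeping $\widehat m$ in the formulas for $T$ and $\widehat X$. Each candidate then has a latent point $X\sim\nu$ with $Y=X+sZ$. We may assume $\mathcal E\le r^{-2}$.

**Step 1: the observation determines the density.** Let $\bar F$ be the density of $\nu*\mathsf N_{\gamma_0}$ with respect to $\mu_0*\mathsf N_{\gamma_0}$. We claim that
$$\mathbb E\big|\log\bar f(X)-\log\bar F(Y)\big|\to0.\tag{10}$$

By (7) and Pinsker's inequality, $\mathrm{TV}(\nu_Y,\Psi_\#\widetilde\rho_Y)\to0$ in probability. The pair $(\mathcal M,\mu_0)$ also satisfies conditions 1–3 and has the same surrogate. Its posterior $\mu_{0,y}$ therefore satisfies the same statement when $y\sim\mu_0*\mathsf N_{\gamma_0}$. Under this law $\bar F$ has second moment at most $A$, by coverage and Jensen's inequality. Cauchy–Schwarz transfers the statement to $y\sim\nu*\mathsf N_{\gamma_0}$.

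Thus $\mathrm{TV}(\nu_Y,\mu_{0,Y})\to0$ in probability, and so
$$\frac{d\nu_Y}{d\mu_{0,Y}}(X)=\frac{\bar f(X)}{\bar F(Y)}\to1\quad\text{in probability}.$$
Both $\mathbb E[\bar f(X)+\bar f(X)^{-1}]$ and $\mathbb E[\bar F(Y)+\bar F(Y)^{-1}]$ are at most $A+1$. The logarithms are therefore uniformly integrable, which proves (10).

**Step 2: the weights are accurate.** Given $Y$, the continuations correspond to independent latent points $X'\sim\nu_Y$. Given $X'$, the vectors $Y',Y''$ are independent with law $\mathcal N(X',\bar\gamma^{-1}I)$. The number computed for one continuation thus has conditional mean $\widehat\Theta(X')$ plus a deterministic constant. Its second moment is $r^{O(1)}$, since the model is bounded.

Choose $N$ to be a large enough power of $r$. Theorem 2 and (10) then give
$$T=\mathbb E[\widehat\Theta(X)\mid Y]+\text{const}+o(1)=-\log\bar f(X)+\text{const}+o(1),$$
with errors in $L^1$. Also, by (9),
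$$\mathbb E|\widehat X-X|^2\le4(\mathcal I+\mathcal E)/\gamma_0\to0.$$
Up to a deterministic factor, each weight is therefore $(1+o(1))\,w(X)$ in probability, where $w=d\mu/d\nu$.

**Step 3: resampling.** Coverage gives $\mathbb Ew(X)^2\le Ae^{4A}$. Suppose the exact weights $w_i=w(X_i)$ are used, and let $\bar w$ be their average. For an event $D$ concerning $(X,Y)$, put
$$H_D=\sum_iw_i\mathbf 1_D(X_i,Y_i)\Big/\sum_iw_i\in[0,1].$$
The selected pair lies in $D$ with probability $\mathbb EH_D$, while the target probability is $\mathbb E[\bar wH_D]$. These differ by at most $\mathbb E|\bar w-1|\le(Ae^{4A}/n)^{1/2}$.

Take $n=\lceil4Ae^{4A}/\delta^2\rceil$, so that this error is at most $\delta/2$. Since $n$ is constant, Step 2 lets us couple the actual and exact selections to agree with probability $1-o(1)$. With probability $1-o(1)$, every candidate also has $|\widehat X-X|\le\delta$.

**Step 4: discretization.** The exact drift $M_b=m_b^\nu(\xi_b/b)$ is a martingale bounded by $r^A$. If $b'$ is the last grid point before $b$, then
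$$\mathbb E\big|M_b-\widehat m_{b'}(\xi_{b'}/b')\big|^2=\mathbb E|M_b-M_{b'}|^2+\mathbb E\big|M_{b'}-\widehat m_{b'}(\xi_{b'}/b')\big|^2 .$$
The first term integrates to at most $hr^{2A}$, by orthogonality of martingale increments. The initial interval contributes at most $hr^{2A}$. Averaged over the grid shift, the second term integrates to at most $2\mathcal E$, because $\gamma_0+2\bar\gamma\le\Gamma$.

Girsanov's theorem bounds the KL divergence between one exact path and its simulation by $hr^{2A}+\mathcal E$. By the chain rule, the divergence for the whole computation is at most $nN(hr^{2A}+\mathcal E)$. This tends to zero when $h$ and $\mathcal E$ are sufficiently small inverse powers of $r$. Pinsker's inequality completes the coupling. The number of evaluations is $O(nN\Gamma/h)$, which is polynomial in $r$. ∎

## E Proof of the Impossibility Theorem

The loss is nonincreasing in $\sigma$, so we may take $\sigma=r^{-\alpha+\eta}$. Put
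$$\lambda=r^{1/2-\alpha+\eta/2},\qquad v=\frac{8A\lambda^2}{r(d-r)},\qquad\kappa(x)=\frac12+\frac{W(x)}{4A}\in\Big[\frac14,\frac34\Big].$$
Since $\eta<\alpha-1/2$ and $d\ge2r$,
$$\sigma^2r\to0,\qquad\sigma^2r/\lambda^2=r^\eta,\qquad vd\le16A\lambda^2/r,\qquad vd/\sigma^2\to0.\tag{11}$$

Let $\mathsf F_1,\mathsf F_2:\mathbb R^d\to\mathbb R^d$ be independent centered Gaussian fields. Each has independent coordinates, with covariances $e^{-|x-x'|^2/2\lambda^2}$ and $e^{-|x-x'|^2/\lambda^2}$ respectively. Define
$$\Phi=\mathrm{id}+\varphi,\qquad\varphi=\sqrt v\,\big(\sqrt{1-\kappa}\,\mathsf F_1+\sqrt\kappa\,\mathsf F_2\big).$$
The function $W$ modulates the frequency of $\varphi$ and leaves its pointwise law unchanged:
$$\varphi(x)\sim\mathcal N(0,vI),\qquad\mathbb E\,\varphi(x)\varphi(x')^\top=vK(x,x')I,\qquad0\le K(x,x')\le e^{-|x-x'|^2/2\lambda^2}.\tag{12}$$

### E.1 Smoothness

Rescale $x$ by $\lambda$. The Gaussian process $\langle e_0,D^j\mathsf F_i(x)[e_1,\dots,e_j]\rangle$, indexed by $x$ and unit vectors, then has bounded variance and is Lipschitz in $L^2$. Its index set has dimension $O(d)$ and polynomial diameter. Dudley's bound and Gaussian concentration give
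$$\sup_{B(0,r^A)}\|D^j\mathsf F_i\|\le C\lambda^{-j}\sqrt{d\log r}\qquad(0\le j\le k)$$
on an event $\mathcal H$ of probability $1-o(1)$. On $\mathcal H$,
$$\|D^j\varphi\|\le Cr^{-1/2}\lambda^{1-j}\sqrt{\log r}=o(1)\qquad(0\le j\le k),\tag{13}$$
because $\lambda^{1-k}=r^{1/2-(k-1)\eta/2}$.

In particular, $\Phi$ is $(1+o(1))$-bi-Lipschitz on the ball and embeds $\mathcal M$. Charts of $\Phi(\mathcal M)$ are given by $\Phi\circ\Psi_p^0\circ\mathsf L$, where the linear map $\mathsf L=I+o(1)$ makes the derivative at zero an isometry. Their derivatives through order $k$ are bounded. A point of $\Phi(\mathcal M)$ within $1/(8A')$ of $\Phi(p)$ has coordinate of norm at most $(4/3+o(1))/(8A')$. Together with the net bound in B.2, this verifies conditions 1 and 2 for a large constant $A'$.

### E.2 Volume and density

Let $J(x)$ be the log-Jacobian of $\Phi|_{\mathcal M}$ at $x$, and put
$$E=\sqrt v\,\big(\sqrt{1-\kappa}\,D\mathsf F_1+\sqrt\kappa\,D\mathsf F_2\big).$$
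For fixed $x$, this matrix has independent centered Gaussian entries of variance $\varsigma^2=v(1+\kappa)/\lambda^2=O(1/(rd))$. The difference $D\varphi-E$ has rank at most one and norm $o(1)$ on $\mathcal H$. It therefore changes $J$ by $o(1)$.

Split the restriction of $E$ to $T_x\mathcal M$ into its tangent block $E_T$ and normal block $E_N$. Expanding the log-determinant gives, uniformly on $\mathcal H$,
$$J=\operatorname{tr}E_T-\tfrac12\operatorname{tr}(E_T^2)+\tfrac12\|E_N\|_{\mathrm F}^2+O(r\|E\|^3)+o(1).$$
Here $r\|E\|^3=O(r^{-1/2}\log^{3/2}r)$. By the choice of $v$,
$$\tfrac12\mathbb E\|E_N\|^2_{\mathrm F}=\tfrac12r(d-r)\varsigma^2=6A+W(x).$$
Thus $J=6A+W+\zeta+o(1)$ on $\mathcal H$, where $\zeta(x)$ is a Gaussian polynomial of degree two with
$$\mathbb E\zeta^2\le C(r\varsigma^2+rd\varsigma^4)=O(1/d).$$
Hypercontractivity gives $\|\zeta\|_{L^p}\le p\|\zeta\|_{L^2}$ for $p\ge1$, and hence $\mathbb Ee^{4|\zeta|}=1+o(1)$. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$,
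$$\int\big(e^{4|J-6A-W|}-1\big)\,d\mu_0=o(1).\tag{14}$$

Normalized volume on $\Phi(\mathcal M)$ pulls back to a multiple of $e^J\mu_0$, so (14) proves (c). The new normalized training density pulls back to $\bar fe^{-J}\int e^Jd\mu_0$. Thus (14) also gives condition 4.

For condition 3, the new log-density pulls back to $\log f-J$, and $|J|\le r$ on $\mathcal H$. Let $P$ be the tangent projector of $\mathcal M$, whose derivative is bounded. Then
$$J=\tfrac12\log\det\big(I+P(D\varphi+D\varphi^\top+D\varphi^\top D\varphi)P\big).$$
Differentiate along a unit tangent vector $e$. All the traces involve matrices of rank $O(r)$, so (13) gives
$$\partial_eJ=\operatorname{tr}(P\,\partial_eD\varphi)+O(r\|D\varphi\|)=\operatorname{tr}(P\,\partial_eD\varphi)+O(\sqrt{r\log r}).$$
The remainder is linear in $e$ and the bound is uniform in $e$. It therefore contributes $O(r\log r)$ to $|\nabla J|^2$.

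The trace is a sum of $r$ independent centered Gaussians, each of variance $O(v\lambda^{-4})$. Summing over an orthonormal tangent basis gives an expected contribution $O(r^2v\lambda^{-4})=O(\lambda^{-2})=O(r)$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal H}\int|\nabla J|^2d\nu\Big]=O(r\log r)=o(r^{2\alpha}).$$
Markov's inequality gives condition 3 and completes (a).

### E.3 The model cannot see the corrugations

Put $t=\sigma^2+v$ and $R_1=\frac12\sqrt{tr}$, which tends to zero. At this scale the charts of $\mathcal M$ are $(1+o(1))$-bi-Lipschitz. Therefore, for every $x\in\mathcal M$,
$$\frac{\nu(B(x,R_1/8))}{\nu(B(x,R_1))}\le e^{2A}\big(\tfrac18+o(1)\big)^r\le e^{-2r}.\tag{15}$$
By (11) and (12), points at distance more than $R_1/8$ satisfy $K^2\le e^{-r^\eta/256}$.

**Lemma 10.** *Let $X_1\sim\nu$ and $Y=X_1+\sqrt t\,Z$. Let $X_2$ be a conditionally independent draw from the posterior given $Y$. Then $\mathbb P(|X_1-X_2|\le R_1/8)\le e^{-r}$.*

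*Proof.* Given $X_1=x$ and $Z$, the posterior density with respect to $\nu$ is proportional to
$$\exp\big(\langle Z,x'-x\rangle/\sqrt t-|x'-x|^2/2t\big).$$
Let $\bar x$ be the $\nu$-barycenter of $B(x,R_1)$. By Jensen's inequality, the normalizing constant is at least
$$\nu(B(x,R_1))\exp\big(\langle Z,\bar x-x\rangle/\sqrt t-R_1^2/2t\big).$$
For $x'\in B(x,R_1/8)$ we have $|x'-\bar x|\le2R_1$. Averaging over $Z$ thus bounds the posterior mass of this ball by the ratio in (15) times $e^{5R_1^2/2t}=e^{5r/8}$. ∎

Let $p^\Phi$ be the density of $\Phi_\#\nu*\mathcal N(0,\sigma^2I)$. By (12), its mean over $\Phi$ is the density $\bar p$ of
$$\nu*\mathcal N(0,tI)=\bar\nu*\mathcal N(0,\sigma^2I).$$

We compute the second moment of $p^\Phi$. For fixed $x_1,x_2$, the vectors $\varphi(x_i)+\sigma Z_i$ are jointly Gaussian. Their coordinates have variance $t$ and correlation $\varrho=\varrho_0K(x_1,x_2)$, where $\varrho_0=v/t$. With the variables of Lemma 10 and $z_i=(Y-X_i)/\sqrt t$, this gives
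$$1+\mathbb E_\Phi\chi^2(p^\Phi\|\bar p)=\mathbb E\Big[(1-\varrho^2)^{-d/2}\exp\frac{2\varrho\langle z_1,z_2\rangle-\varrho^2(|z_1|^2+|z_2|^2)}{2(1-\varrho^2)}\Big].$$
The integrand is at most $e^{\varrho\Xi}$, where $\Xi=d+|z_1|^2+|z_2|^2$. Since $0\le K\le1$, convexity gives $e^{\varrho\Xi}-1\le Ke^{\varrho_0\Xi}$.

Each $z_i$ is marginally standard Gaussian, and $d\varrho_0\to0$ by (11). Hence $\mathbb Ee^{2\varrho_0\Xi}\le2$ for large $r$. Cauchy–Schwarz and Lemma 10 now give
$$\mathbb E_\Phi\chi^2(p^\Phi\|\bar p)\le\big(2\,\mathbb EK(X_1,X_2)^2\big)^{1/2}\le2e^{-r^\eta/512}.$$
By (3), $\mathcal E_\sigma(\widehat m;\Phi_\#\nu)=\mathrm{KL}(p^\Phi\|\bar p)\le\chi^2(p^\Phi\|\bar p)$. Markov's inequality proves (b).

### E.4 Clean samples

Let $X_1,\dots,X_n$ be independent draws from $\nu$. By (15), they are pairwise more than $R_1/8$ apart with probability at least $1-n^2e^{-2r}$. Given these points, the displacements $\varphi(X_i)$ are jointly Gaussian with covariance $v\,\mathsf K\otimes I_d$, where $\mathsf K_{ij}=K(X_i,X_j)$.

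The matrix $\mathsf K$ has unit diagonal. On the separation event, $\|\mathsf K-I\|_{\mathrm F}^2\le n^2e^{-r^\eta/256}$. The KL divergence of these displacements from independent $\mathcal N(0,vI)$ vectors is
$$-\tfrac d2\log\det\mathsf K\le\tfrac d2\|\mathsf K-I\|_{\mathrm F}^2=o(1)$$
for $n\le e^{r^\eta/600}$. Pinsker's inequality completes the proof of Theorem 4. ∎

### E.5 Proof of Corollary 5

Take $\mathcal M=S^1\times S^{r-1}\subset\mathbb R^{2r}$ with its uniform law, where $x_1$ is a coordinate of the circle. Let $W_\pm(x)=\pm a\sin x_1$, with the constant $a$ large enough that $\pm\mu_{W_\pm}(\psi)\ge3/4$. Theorem 4 applies for a sufficiently large constant $A$.

Both signs give the same model. After averaging over $\Phi$, both sample laws are within $o(1)$ of $\bar\nu^{\otimes n}$. This remains true after conditioning on (a)–(c), which have probability $1-o(1)$. The algorithm's averaged values of $\mathbb E\psi(\widehat X)$ for the two signs therefore differ by $o(1)$.

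By (a) and (c), the correct value is at least $3/4-o(1)$ for one sign and at most $-3/4+o(1)$ for the other. For one of the signs, some realization of $\Phi$ satisfying (a)–(c) must have error at least $3/4-o(1)>1/2$. ∎
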